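# On-Off Signaling, Exclusion Regions and the Low-SNR Capacity Region of Peak-Limited Non-Coherent Interference Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ultra-wide band (UWB) networks are often designed by three rules: send at full power or not at all, keep an exclusion region around each receiver, and organize medium access without regard to routes. We compare these rules with all possible link-layer codes. The channel has memoryless Rayleigh fading that no node knows, peak power limits and no feedback. Each link has a low signal-to-noise ratio (SNR), while the number of links and the cross gains are arbitrary.

(1) With one link per sender, we determine the Shannon capacity region within a factor that tends to one as the link SNRs tend to zero, uniformly over the number of links and the cross gains. On-off signaling at full power attains it. (2) For any set of links with SNR at most 1/2, exclusion schedules attain a universal constant fraction of the capacity region. (3) In the plane, with power-law path loss and a common noise level, an explicit linear program describes this region within a factor that depends only on the path-loss exponent. This gives a constant-factor solution of joint routing, scheduling and power control over such links, for every node placement, when relays decode and forward. We also show that the usual linear-rate model is the limiting capacity region of partially coherent networks whose number of links times largest link SNR tends to zero.

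## I. INTRODUCTION

### A. Goals

Radunović and Le Boudec [1] proposed the three rules above, with exclusion regions whose size depends on power and not on link length. They proved the first rule and supported the others numerically. Their analysis assumes that interference acts as Gaussian noise and that rate is linear in the signal-to-interference-and-noise ratio (SINR).

They end by asking whether similar rules hold for the non-coherent radios of [2], where signaling and scheduling cannot be separated. For such radios a schedule has to be compared with every possible code. The question is therefore about the capacity region of an interference network with any number of users. Our goal is to find this region at low SNR and to measure the rules against it.

### B. Physical Layer Properties

A UWB radio spreads little power over many signal dimensions, so each link has a low SNR per dimension. Interference need not be weak. An interferer may stand next to the receiver, and many distant ones may together exceed the noise.

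We model non-coherent reception by memoryless Rayleigh fading with a peak power limit. This idealizes a receiver that measures energy and does not track the channel. It is not the full multipath model of [2].

### C. Problem Formulation

We address three questions.

- **What is the capacity region?** Which link rates can any code achieve simultaneously?
- **What does exclusion lose?** Can coding beat scheduling by a factor that grows with the network?
- **Can a good design be computed?** Is there a tractable description of the region over which routes can be optimized?

### D. Our Findings

1) *The Capacity Region:* Suppose each sender has one link. Let $\sigma_l$ be the SNR of link $l$, and $a_{kl}$ the interference-to-noise ratio that link $k$ causes at its receiver. The capacity region is, to first order, generated by time sharing among the rate vectors

$$R_l=\frac{\sigma_l^2}{2}\,q_l(1-q_l)\;\mathbb E\Big(1+\sum_{k\ne l}a_{kl}B_k\Big)^{-2},$$

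where the $B_k$ are independent Bernoulli$(q_k)$ variables. The relative error vanishes with $\max_l\sigma_l$, uniformly over all networks (Theorem 1).

2) *Exclusion Regions:* Let all link SNRs be at most 1/2, and let a sender serve any number of links. Schedules that keep interference below noise attain a universal fraction of the capacity region (Theorem 2). In the plane, their exclusion radii depend only on the interferers' powers.

3) *Networks in a Plane:* The region of these schedules is described by a linear program, within a factor that depends only on the path-loss exponent (Theorem 3). Random access by groups of neighboring nodes attains it, whatever routes generate the load.

4) *The Linear Model:* If receivers know part of the channel, the rate region assumed in [1] is the limiting capacity region when the number of links times the largest SNR tends to zero (Proposition 1). In the plane, a variant of our linear program approximates that region within a logarithmic factor, and this order is tight (Proposition 2).

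### E. Organization of This Paper

Section II reviews earlier work and Section III gives the model. Sections IV to VII establish the four findings in order, and Section VIII concludes. One converse argument is deferred to the Appendix.

## II. RELATED WORK

Exclusion regions for the linear model are studied in [1], [3]. Achievable rates for UWB networks with non-coherent or interference-mitigating receivers appear in [2], [4], [5], [6]. These works evaluate particular schemes.

A single peak-limited non-coherent link has capacity quadratic in its SNR [7], [8], [9], with leading term $\sigma^2/8$ in our model. For networks, Lapidoth [10] finds the leading term of the sum capacity at high SNR. Sebastian and Diggavi [11] give achievable degrees of freedom for two non-coherent users.

For coherent interference channels, capacity is known within an additive gap for two users [12], and for many users under a condition on the cross gains [13]. An additive gap says nothing at low SNR. We know of no earlier multiplicative characterization of the non-coherent region that is uniform in the number of users and in the cross gains.

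In SINR scheduling, constant-factor linear relaxations of the weighted problem are known for a common threshold and powers proportional to path loss [14], [15]. In our terms all links then have SNR of order one. Kesselheim [16] gives a logarithmic approximation for flexible rates. Here link SNRs are arbitrarily small, so arbitrarily many nearby senders can be active together, and this requires a different relaxation.

We borrow several ideas. The convexity argument for on-off powers is from [1]. Decoding strong interferers first, and the converse for degraded broadcast channels, are standard [17]. The comparison with a nearest receiver and the rounding by sampling follow [14], [15]. The squares in Section VI are those of Whitney's decomposition [18].

## III. ASSUMPTIONS AND MODELING

### A. Notations

There are $n$ nodes and $L$ links. Link $l$ goes from node $s_l$ to a different node $r_l$.

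- $a_{uv}\ge0$ is the ratio of received power to noise at node $v$ when node $u$ sends at full power.
- $a_{vv}=\infty$, since a node cannot listen while it sends. We use $\infty\cdot0=0$ and $1/\infty=0$.
- $\sigma_l=a_{s_lr_l}>0$ is the SNR of link $l$.
- For links $k\neq l$ we write $a_{kl}=a_{s_kr_l}$.
- $\bar a=\min(1,a)$ denotes a truncated gain.
- $\operatorname{conv}_\downarrow X$ is the set of non-negative vectors dominated by a convex combination of points of $X$.

Rates are in nats per channel use.

### B. Physical Network Model

In each channel use, node $u$ sends $X_u\in\mathbb C$ with energy $e_u=|X_u|^2\le1$. If $e_v>0$, the output at $v$ is erased. Otherwise it is

$$Y_v=\sum_{u\ne v}\sqrt{a_{uv}}\,H_{uv}X_u+Z_v. \tag{1}$$

All $H_{uv}$ and $Z_v$ are independent $\mathcal{CN}(0,1)$ variables, drawn afresh in each use and unknown to the nodes. The gains $a_{uv}$ are known. Given the inputs, $Y_v$ has law $\mathcal{CN}(0,1+\sum_{u\ne v}a_{uv}e_u)$.

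### C. Link Layer

Each link carries an independent uniform message. A node's codeword is any function of the messages it sends, and a node with no message is silent. A node decodes from its outputs and its own messages.

The capacity region is the closure of the set of rate vectors $(R_l)$ achievable with vanishing average error probability. We write $\mathcal C$ for its image under the normalization $y_l=R_l/\sigma_l^2$. It is convex and closed downward.

*Definition 1:* A set $S$ of links is *quiet* if its senders are distinct and

$$I_l(S):=\sum_{k\in S\setminus\{l\}}a_{kl}\le1\qquad\text{for all }l\in S.$$

The region of *exclusion schedules* is $\mathcal Q=\operatorname{conv}\{\mathbf 1_S: S\text{ quiet}\}$.

Subsets of quiet sets are quiet, so $\mathcal Q$ is closed downward. In a quiet set no sender is also a receiver.

### D. Standard Tools

With independent i.i.d. random codebooks, a receiver can decode any codeword whose rate is below $I(X_k;Y)$. After decoding a set $D$, it can decode any codeword whose rate is below $I(X_l;Y\mid X_D)$ [17].

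We also use three bounds on mutual information. For any law $P$, any function $f$, and an independent copy $X'$ of $X$,

$$I(X;Y)\le \mathbb E\,D(P_{Y|X}\|P), \tag{2}$$

$$I(X;Y)\ge \mathbb Ef(X,Y)-\mathbb E\ln \mathbb E_{X'}e^{f(X',Y)}. \tag{3}$$

If $B$ is Bernoulli$(q)$ and $A$ is an event determined by $Y$, Pinsker's inequality gives

$$I(B;Y)\ge2q(1-q)\big(\mathbb P(A\mid B=1)-\mathbb P(A\mid B=0)\big)^2. \tag{4}$$

## IV. MATHEMATICAL ANALYSIS OF THE MODEL

### A. The Capacity Region

Suppose the links have distinct senders. For $q\in[0,1]^L$, let $B_k$ be independent Bernoulli$(q_k)$ variables, and put

$$g_l(q)=\tfrac12q_l(1-q_l)\,\mathbb E\Big(1+\sum_{k\ne l}a_{kl}B_k\Big)^{-2},\qquad \mathcal G=\operatorname{conv}_\downarrow\{g(q):q\in[0,1]^L\}.$$

The set $\mathcal G$ is compact, and it does not involve the direct gains $\sigma_l$.

**Theorem 1:** *If the links have distinct senders, then $\mathcal C\subseteq\mathcal G$. For every $\varepsilon\in(0,1)$ there is $\sigma_0>0$, depending only on $\varepsilon$, such that every such network with $\max_l\sigma_l\le\sigma_0$ satisfies*

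$$(1-\varepsilon)\,\mathcal G\subseteq\mathcal C\subseteq\mathcal G.$$

The outer bound gives each receiver the interference level. To match it, a receiver must learn that level, although there may be far too many interferers to decode. We show that links with many interferers can be served separately in a small share of the time. For every other link it suffices to decode a bounded number of interferers.

### B. Two Lemmas on Quiet Sets

**Lemma 1:** *If all $\sigma_l\le1/2$, then $\mathcal Q/98\subseteq\mathcal C$.*

*Proof:* Let the senders of a quiet set use i.i.d. uniform inputs in $\{0,1\}$. At receiver $r_l$, the variance $N$ of noise plus interference lies in $[1,2]$ and is independent of the input of link $l$.

At variance $V$, the event $|Y|^2>5/2$ has probability $h(V)=e^{-5/(2V)}$. The function $h'$ is unimodal, and it exceeds $1/7$ at both $1$ and $5/2$. Hence $h(N+\sigma_l)-h(N)\ge\sigma_l/7$. By (4), each link achieves $\sigma_l^2/98$. Time sharing completes the proof. □

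**Lemma 2:** *Take a set of links with distinct senders, and numbers $e_l\in[0,1]$ on these links. Put $J_l=\sum_{k\ne l}\bar a_{kl}e_k$. The following vectors, extended by zero, belong to $\mathcal Q$:*

*(i) for $0\le\tau\le1$, the vector with entries $\tau e_l(1-\tau J_l)_+$;*

*(ii) for $M\ge1$, the vector with entries $\dfrac{Me_l}{6(1+J_l)^2}\,\mathbf 1\{1+J_l\ge M\}$.*

*Proof:* Select each link $k$ independently with probability $\tau e_k$. Keep a selected link $l$ if the sum of $\bar a_{kl}$ over the other selected links is below 1. No term of such a sum is truncated, so the kept links form a quiet set. Markov's inequality gives (i).

For (ii), average (i) over $\tau$ uniform on $[0,1/M]$, and use

$$\int_0^{1/(1+J)}\tau\big(1-\tau(1+J)\big)\,d\tau=\frac1{6(1+J)^2}.\qquad\square$$

### C. Proof of Theorem 1: Outer Bound

Consider a code of length $T$ and a link $l$. Let $W$ denote all other messages. Fano's inequality and memorylessness give

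$$TR_l-o(T)\le\sum_{t=1}^T I(e_{l,t};Y_{r_l,t}\mid W).$$

Given $W$, the interference $I_t=\sum_{k\ne l}a_{kl}e_{k,t}$ is known. After rescaling, the output has law $\mathcal{CN}(0,1+\theta e_{l,t})$ with $\theta=\sigma_l/(1+I_t)$. An erasure is equivalent to $\theta=0$.

For $v,w\ge1$,

$$D\big(\mathcal{CN}(0,v)\,\|\,\mathcal{CN}(0,w)\big)=\int_w^v\frac{z-w}{zw}\,dz\le\frac{(v-w)^2}2 .$$

Put $q_{k,t}=\mathbb Ee_{k,t}$, and apply (2) with reference variance $1+\theta q_{l,t}$. Since $e_{l,t}\in[0,1]$ is independent of $W$,

$$I(e_{l,t};Y_{r_l,t}\mid W)\le\tfrac12\sigma_l^2\,q_{l,t}(1-q_{l,t})\,\mathbb E(1+I_t)^{-2}.$$

The $e_{k,t}$ are independent across $k$. The function $(1+I_t)^{-2}$ is convex in each of them, also when a gain is infinite. Replacing them by Bernoulli variables with the same means therefore cannot decrease the expectation. The right side is thus at most $\sigma_l^2g_l(q_{\cdot,t})$. Averaging over $t$ gives $\mathcal C\subseteq\mathcal G$.

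### D. Proof of Theorem 1: Achievability

Fix $\delta\in(0,1/4)$, and set

$$M=12000/\delta^3,\qquad \alpha=\delta^2/M.$$

We take $\sigma_0\le\delta$ and reduce it twice below, in terms of $\delta$ alone. Fix a vector $q$.

*Step 1: duty cycles.* Replacing any $q_l>1/2$ by $1-q_l$ decreases no coordinate of $g$. Next, independently for each $l$ with $q_l<\delta$, replace $q_l$ by $\delta$ with probability $q_l/\delta$, and by 0 otherwise.

The unconditional law of $(B_k)$ is unchanged by this randomization, so the new vector $q'$ satisfies $\mathbb Eg(q')\ge(1-\delta)g(q)$. By time sharing, at the cost of a factor $1-\delta$, we may assume that every $q_l$ is zero or lies in $[\delta,1/2]$. Discard the links with $q_l=0$.

*Step 2: crowded links.* Call $l$ *crowded* if $J_l=\sum_{k\ne l}\bar a_{kl}\ge M$. The sum $\sum_{k\neq l}\bar a_{kl}B_k$ has mean $m\ge\delta J_l$. By Chernoff's bound, it is below $m/2$ with probability at most $e^{-m/8}$. Therefore a crowded link has

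$$g_l(q)\le\frac18\Big(\frac4{m^2}+e^{-m/8}\Big)\le\frac5{m^2}\le\frac{20}{\delta^2(1+J_l)^2}.$$

By Lemma 1 and Lemma 2(ii), a share $\delta$ of the time gives every crowded link the normalized rate $\delta M/(588(1+J_l)^2)$. This is at least $g_l(q)$.

*Step 3: decoding the significant interferers.* In the remaining time, every link $k$ uses an i.i.d. Bernoulli$(q_k)$ codebook of rate at most $\sigma_k^2g_k(q)\le\sigma_0^2/8$. Crowded links use rate zero.

Fix a link $l$ that is not crowded, with output $Y$. Put

$$D=\{k\ne l:a_{kl}\ge\alpha\},\qquad \Xi=\sum_{k\notin D\cup\{l\}}a_{kl}B_k.$$

Then $|D|\le M/\alpha$, $\;0\le\Xi\le M$, and $\operatorname{Var}\Xi\le\alpha M/4=\delta^2/4$.

If $k\in D$ is sent by $r_l$ itself, its codeword is known there. For any other $k\in D$, let $A$ be the event that $Y$ is not erased and $|Y|^2\le1$. Whatever the other inputs are, switching $B_k$ on cannot increase the probability of $A$.

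With probability at least $2^{-M/\alpha}$, all other members of $D$ are off. In that case the variance of $Y$ lies in $[1,M+2]$ when $B_k=0$, and it rises by at least $\alpha$ when $B_k=1$. Hence

$$\mathbb P(A\mid B_k=0)-\mathbb P(A\mid B_k=1)\ge c:=2^{-M/\alpha}\min_{1\le V\le M+2}\big(e^{-1/(V+\alpha)}-e^{-1/V}\big)>0.$$

By (4), $I(B_k;Y)\ge\delta c^2$. Choose $\sigma_0$ with $\sigma_0^2/8<\delta c^2$. Then $r_l$ decodes all of $D$, and link $l$ supports any rate below $I(B_l;Y\mid B_D)$.

*Step 4: the remaining channel.* Condition on a value of $B_D$ for which $Y$ is not erased. Put

$$N=1+\sum_{k\in D}a_{kl}B_k,\qquad V=N+\Xi+\sigma_lB_l,\qquad v=\mathbb EV.$$

Then $|Y|^2=V\xi$, where $\xi$ is an independent exponential variable of mean 1. Also $v\ge1$, $\operatorname{Var}V\le\delta^2$ and $V/v\le M+2$.

Let $\phi=|Y|^2/v-1$ and $\lambda=\sigma_l/v$. We have

$$\mathbb E\phi^2=1+2\operatorname{Var}(V)/v^2\le1+2\delta^2,\qquad |\phi|\le1+(M+2)\xi.$$

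The second bound does not depend on the network. So for $\sigma_0$ small enough in terms of $\delta$,

$$\mathbb E\big[\phi^2e^{\lambda|\phi|}\big]\le1+3\delta^2.$$

Apply (3) with $f(b,Y)=\lambda(b-q_l)\phi$. The first term equals $q_l(1-q_l)\lambda^2$. Since $e^z\le1+z+z^2e^{|z|}/2$, the second term is at most $\frac12q_l(1-q_l)\lambda^2(1+3\delta^2)$. The conditional mutual information is therefore at least

$$\tfrac12\,q_l(1-q_l)\,\sigma_l^2\,v^{-2}(1-3\delta^2).$$

Because $N+\Xi\ge1$,

$$\mathbb E\Big(\frac v{N+\Xi}\Big)^2\le\big(1+\|v-N-\Xi\|_2\big)^2\le(1+\delta)^2 .$$

Thus $v^{-2}\ge(1+\delta)^{-2}\,\mathbb E(N+\Xi)^{-2}$. Now average over $B_D$. Values that cause an erasure contribute zero to $g_l$, so

$$I(B_l;Y\mid B_D)\ge\frac{1-3\delta^2}{(1+\delta)^2}\,\sigma_l^2g_l(q).$$

Altogether, $\mathcal C$ contains $(1-\delta)^2(1-3\delta^2)(1+\delta)^{-2}\,\mathcal G$. Taking $\delta$ small proves the theorem. □

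## V. EXCLUSION REGIONS

Theorem 1 shows that exclusion is not exactly optimal. Take $L$ links whose cross gains are all very large. Serving one link at a time gives total normalized rate $1/8$ in the low-SNR limit. Letting all links send with $q_l=1/(L+1)$ gives at least $\frac12(L/(L+1))^{L+1}$, which tends to $1/(2e)$. Coding gains a factor $4/e$.

The next theorem shows that such gains are always bounded. It also allows several links per sender, which routing requires.

**Theorem 2:** *For any gains, and any set of links with all $\sigma_l\le1/2$,*

$$\tfrac1{98}\,\mathcal Q\subseteq\mathcal C\subseteq12\,\mathcal Q.$$

*Proof:* The first inclusion is Lemma 1. For the second, let $y\in\mathcal C$ and $w\ge0$. For energies $e\in[0,1]^n$ that vanish at nodes with no outgoing link, put $I_l(e)=\sum_{u\ne s_l}a_{ur_l}e_u$. Lemma 3 in the Appendix gives

$$\sum_lw_ly_l\le2\sup_e\sum_ue_u\max_{l:\,s_l=u}\frac{w_l}{(1+I_l(e))^2}. \tag{5}$$

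Fix $e$, and choose a maximizing link at each sender. Apply Lemma 2(ii) to these links with $M=1$, noting that $J_l\le I_l(e)$. It bounds the sum over $u$ by $6\max_{z\in\mathcal Q}w\cdot z$.

Hence $w\cdot y\le12\max_{z\in\mathcal Q}w\cdot z$ for every $w\ge0$. Since $\mathcal Q$ is compact, convex and closed downward, $y\in12\mathcal Q$. □

The schedules in Lemma 1 need only threshold energy detectors, and no interferer is decoded.

Without geometry, $\mathcal Q$ is intractable. Cross gains equal to 2 on the edges of a graph and 0 elsewhere make it the stable set polytope. By Theorem 2 and [19], it is then NP-hard to approximate the sum capacity within $L^{1-\varepsilon}$, for any fixed $\varepsilon>0$.

## VI. NETWORKS IN A PLANE

Now let the nodes be distinct points of the plane, with arbitrary power limits $P_u$, common noise $\eta$ and path-loss exponent $\gamma>0$. Then

$$a_{uv}=\Big(\frac{\rho_u}{|u-v|}\Big)^\gamma,\qquad \rho_u=(P_u/\eta)^{1/\gamma}.$$

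In a quiet set, each interferer $u$ is at distance at least $\rho_u$ from the receiver. For equal powers and $\gamma>2$, this is the exclusion radius of [1], up to a factor that depends on $\gamma$. With unequal powers, it is the interferer's power that sets the radius. Quiet sets also limit the total interference from outside these radii.

### A. The Linear Program

A *group* $G$ is one of the following.

- A single node. We set $G^*=G$.
- A half-open dyadic square that contains a node and has side $\ell_G$ between $\rho_{\min}/9$ and the network diameter $\Delta$. We let $G^*$ be the concentric half-open square of side $3\ell_G$.

There are $O(n\log(2+\Delta/\rho_{\min}))$ groups. We use a variable $x_G\ge0$ for each group, and a variable $y_{lG}\ge0$ whenever $s_l\in G$ and $r_l\notin G^*$.

*Definition 2:* The polytope $\Pi$ consists of the vectors $y_l=\sum_Gy_{lG}$ for which

$$\sum_{l:\,s_l=u}y_{lG}\le x_G\qquad\text{for each group }G\text{ and node }u\in G, \tag{6}$$

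$$\sum_l\rho_{s_l}^\gamma\,y_{lG}\le\ell_G^\gamma\,x_G\qquad\text{for each square }G, \tag{7}$$

$$\sum_{G:\,v\in G^*}x_G+\sum_{G:\,v\notin G^*}\ \sum_l\bar a_{s_lv}\,y_{lG}\le1\qquad\text{for each node }v. \tag{8}$$

One may read $x_G$ as the share of time for which $G$ is active. In (8), a nearby group blocks $v$ once, however many of its members send. A distant group is charged for the interference it causes.

**Theorem 3:** *For every placement in the plane, all powers and every set of links,*

$$\tfrac1{54}\,\Pi\subseteq\mathcal Q\subseteq110\cdot11^\gamma\,\Pi.$$

Groups are needed. Take two tight clusters joined by $m$ links in each direction, far enough apart that each direction is a quiet set. Alternating directions gives every link half of the time. With single nodes only, (8) allows an average share of at most $1/m$.

### B. Scheduling by Groups

*Proof of the first inclusion:* Take a feasible point of (6)–(8). By (8), every $x_G\le1$. In each slot, every group wakes independently with probability $x_G/6$. In an awake group $G$, each node independently proposes at most one of its links, choosing $l$ with probability $y_{lG}/(3x_G)$. This is possible by (6).

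A proposal *succeeds* if its sender makes no other proposal, and all other proposals together cause interference at most 1 at its receiver. The successful proposals form a quiet set.

Link $l$ is proposed in $G$ with probability $y_{lG}/18$. Condition on this event, and define

$$Z=\sum_{G'\ne G\text{ awake}}\big(\mathbf 1\{s_l\in G'\}+\mathbf 1\{r_l\in G'^*\}\big)+\sum_{\substack{\text{other proposals }(k,G')\\ r_l\notin G'^*}}\bar a_{kl}.$$

If $Z<1$, the proposal succeeds. We bound $\mathbb EZ$ in three parts.

- The indicators involving $s_l$ contribute at most $1/6$, by (8) at $s_l$.
- All remaining terms from groups other than $G$ contribute at most $1/6$, by (8) at $r_l$.
- Other proposals in $G$ exist only if $G$ is a square. Their senders are at distance at least $\ell_G$ from $r_l$, so they contribute at most $1/3$, by (7).

Thus $\mathbb P(Z<1)\ge1/3$. A link succeeds in at most one group, so $l$ is scheduled with probability at least $y_l/54$. □

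### C. Every Quiet Set Has a Group Structure

*Proof of the second inclusion:* Split a quiet set $S$ into $S_1=\{l:\sigma_l\le1\}$ and $S_2=\{l:\sigma_l>1\}$. We treat each non-empty part separately.

*Weak links.* Let $A$ and $B$ be the senders and receivers of $S_1$. These sets are disjoint, and

$$a_{ur}\le1\quad(u\in A,\ r\in B),\qquad\sum_{u\in A}a_{ur}\le2\quad(r\in B). \tag{9}$$

For $u\in A$, let $G(u)$ be the largest dyadic square containing $u$ whose closed concentric fivefold enlargement misses $B$. Write $G=G(u)$ and $\ell=\ell_G$.

The enlargement of the parent of $G$ contains some $r_G\in B$. Every point of $G$ is within $6\ell$ of $r_G$ in the maximum norm, hence within Euclidean distance $9\ell$. By (9), $\rho_u\le9\ell$. Also $\ell\le\Delta$, so $G$ is a group. No point of $B$ lies in $G^*$.

These squares have three properties.

(a) *Bounded power.* By (9) at $r_G$, we have $\sum_{u\in A\cap G}\rho_u^\gamma\le2\cdot9^\gamma\ell^\gamma$.

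(b) *Bounded overlap.* If $v\in G^*$, the maximum-norm distance from $v$ to $B$ lies in $(\ell,7\ell]$. For a given $v$ this leaves at most three dyadic values of $\ell$, and nine squares for each. So $v$ lies in $G^*$ for at most 27 of the squares.

(c) *Bounded far field.* Let $r\in B$ be nearest to $v$. If $v\notin G(u)^*$, then $|u-v|\ge\ell_{G(u)}$, and so

$$|v-r|\le|v-r_{G(u)}|\le10|u-v|.$$

Hence $|u-r|\le11|u-v|$. By (9), the sum of $a_{uv}$ over such $u$ is at most $2\cdot11^\gamma$.

Set $x_G=1/54$ on these squares. For $l\in S_1$, set $y_{l,G(s_l)}=1/(108\cdot11^\gamma)$. Then (6) holds, (a) gives (7), and (b) and (c) give (8). Thus $\mathbf 1_{S_1}\in108\cdot11^\gamma\,\Pi$.

*Strong links.* Fix a node $v$. Let $l_0\in S_2$ be a link whose receiver $r$ is nearest to $v$. Any other link of $S_2$, with sender $u$, is shorter than $\rho_u$. Therefore $|v-r|\le|v-u|+\rho_u$, and

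$$|u-r|\le3\max(|u-v|,\rho_u).$$

This gives $\bar a_{uv}\le3^\gamma a_{ur}$. Since $S_2$ is quiet, the sum of $\bar a_{uv}$ over all its senders is at most $1+3^\gamma$. Using single-node groups, $\mathbf 1_{S_2}\in(1+3^\gamma)\Pi$.

Adding the two parts, and using the convexity of $\Pi$, proves the theorem. □

### D. Routing

Let unicast flows be split over paths, with every relay decoding and forwarding. For a normalized region $\mathcal X$, let $\mathcal F(\mathcal X)$ be the set of flow-rate vectors that can be routed over link rates $\sigma_l^2y_l$ for some $y\in\mathcal X$. Theorems 2 and 3 give the following.

**Corollary 1:** *In every planar network whose links have SNR at most 1/2,*

$$\tfrac1{5292}\,\mathcal F(\Pi)\subseteq\mathcal F(\mathcal C)\subseteq1320\cdot11^\gamma\,\mathcal F(\Pi).$$

Maximizing the proportional-fairness utility $\sum_i\log f_i$ over $\mathcal F(\Pi)$ is a convex program of polynomial size. Its solution, divided by 5292, is achievable. The geometric mean of these rates is within a factor depending only on $\gamma$ of the best over all routes and link-layer codes.

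The access rule of Section VI-B is the same for every routing. Routes enter only through the link loads, which set its probabilities.

## VII. COMPARISON TO LINEAR-RATE NETWORKS

Call a set of links a *matching* if its senders are distinct and its receivers are distinct. After dividing each link rate by its interference-free value, the rate region of [1] with orthogonality factor $\beta$ is

$$\mathcal R_\beta=\operatorname{conv}_\downarrow\Big\{\Big(\frac{\mathbf 1\{l\in S\}}{1+\beta I_l(S)}\Big)_l:\ S\text{ a matching}\Big\}.$$

Intermediate powers add nothing, because each rate is convex in each power [1].

### A. The Linear Model as a Capacity Region

Fix $0<\beta<1$. In (1), replace $H_{uv}$ by $\sqrt{1-\beta}\,c_{uv}+\sqrt\beta\,H_{uv}$, where the $c_{uv}$ are known constants of modulus one. Thus $\beta$ is the share of received energy that a receiver cannot track. Let $\mathcal C_\beta$ be the capacity region, with each $R_l$ divided by $(1-\beta)\sigma_l$.

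**Proposition 1:** *Let the $L$ links form a matching, and let $\sigma=\max_l\sigma_l\le1$. For all cross gains,*

$$\max\Big\{\frac\beta4,\ \frac1{1+8L\sigma/\beta}\Big\}\,\mathcal R_\beta\ \subseteq\ \mathcal C_\beta\ \subseteq\ \Big(1+\frac\sigma{2(1-\beta)}\Big)\mathcal R_\beta.$$

*Both factors tend to one as $L\sigma\to0$.*

*Proof:* For the outer bound, give $r_l$ all other messages and subtract the known parts of their signals. Put $N=1+\beta\sum_{k\ne l}a_{kl}e_k$ and $z=\beta\sigma_le_l/N$. Given the input, the divergence of the output from $\mathcal{CN}(0,N)$ is

$$\frac{(1-\beta)\sigma_le_l}N+z-\ln(1+z)\le\Big(1-\beta+\frac\sigma2\Big)\frac{\sigma_le_l}N.$$

Fano's inequality, (2) and the convexity argument of Section IV-C give the second inclusion.

For achievability, let the links of $S$ send uniform $\pm1$ symbols, at rates below $(1-\beta)\sigma$. Fix $l\in S$ with $I_l=I_l(S)$ finite. Consider a link $k$ heard at $r_l$ with gain $a$ and known phase $c$. Let $F=\operatorname{Re}(\bar cY)$, where the known parts of any decoded signals have been subtracted from $Y$.

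Apply (3) with $f=\lambda X_kF$, use $\ln\cosh z\le z^2/2$, and optimize $\lambda$. The relevant mutual information is at least

$$\frac{(1-\beta)a}{2\,\mathbb EF^2}. \tag{10}$$

With nothing subtracted, $\mathbb EF^2\le2(1+I_l)$. Taking $k=l$ gives the factor $\beta/4$. The same estimate shows that every interferer with $a_{kl}\ge4\sigma(1+I_l)$ can be decoded. After their known parts are subtracted,

$$2\,\mathbb EF^2\le1+\beta I_l+2\sigma+8(L-1)\sigma(1+I_l)\le(1+\beta I_l)(1+8L\sigma/\beta).$$

Applying (10) to link $l$ again gives the other factor. □

### B. The Value of Operating Above the Noise

Absorb $\beta$ into the gains, and allow any set of links. Let $\mathcal Q'$ be the convex hull of the quiet matchings. Let $\Pi'$ be $\Pi$ with the additional constraints

$$\sum_{l:\,r_l=v}y_{lG}\le x_G,\qquad\sum_{l:\,r_l=v}y_l\le1\qquad\text{for all }G,v.$$

**Proposition 2:** *For all gains and SNRs,*

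$$\tfrac12\mathcal Q'\subseteq\mathcal R_1\subseteq\big(8\lceil\log_22L\rceil+1\big)\mathcal Q'.$$

*In the plane, $\Pi'/200\subseteq\mathcal Q'\subseteq110\cdot11^\gamma\,\Pi'$. For each $\gamma$, the order $\log L$ is attained by planar networks with equal powers.*

*Proof:* The first inclusion is immediate. For the second, fix a matching $S$. Average Lemma 2(i), with $e=\mathbf 1_S$, over $\tau=2^{-j}$ for $1\le j\le\lceil\log_22L\rceil$. The sets produced are subsets of $S$, hence matchings.

If $1+I_l(S)\le L$, one of these values satisfies $2(1+I_l(S))\le2^j<4(1+I_l(S))$, and it gives link $l$ at least $1/(8(1+I_l(S)))$. The other links need less than $1/L$ each, and can be served one at a time. This proves the second inclusion.

In the plane, the points built in Section VI-C satisfy the additional constraints when $S$ is a matching. In Section VI-B, replace the factors $1/6$ and $1/3$ by $1/10$. Require also that no other proposal be addressed to $r_l$, and add the number of such proposals to $Z$. Its mean is at most $1/10+1/100$. Then $\mathbb EZ<1/2$, which gives the factor $1/200$.

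For tightness, let all $\rho_u=1$. For $j=1,\dots,m$, bundle $j$ has $\lceil2^{\gamma(j+m)/2}\rceil$ links. Their senders lie within distance 1 of $(2^j,0)$, their receivers lie within distance 1 of $(-2^j,0)$, and all nodes are distinct. Then $L=\Theta(2^{\gamma m})$.

A sender of bundle $i$ and a receiver of bundle $j$ are at distance between $2^{\max(i,j)}$ and $3\cdot2^{\max(i,j)}$. With all links active, summing two geometric series gives $1+I_l=O(2^{\gamma(m-j)/2})$ in bundle $j$. The SNRs of that bundle add up to $\Theta(2^{\gamma(m-j)/2})$. Hence

$$\sum_l\frac{\sigma_l}{1+I_l}=\Omega(m).$$

In a quiet set, take a link $l_0$ from the lowest bundle present. Every other link $k$ has $\sigma_k\le3^\gamma a_{kl_0}$. So the SNRs of the set add up to at most $1+3^\gamma$. The two regions therefore differ by a factor $\Omega(\log L)$ in the direction $(\sigma_l)$. □

As in Corollary 1, this gives an $O(\log L)$ approximation to the static joint optimization problem of [1], with multipath routing, for every planar placement and all power limits.

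The two physical layers differ for a simple reason. A link can escape interference of level $I$ by thinning, at a cost of order $1/I$. Tolerating that interference costs $1/I$ in the linear model and $1/I^2$ in the non-coherent one. The extra factor in the second case makes the sum over interference levels converge.

## VIII. CONCLUSIONS AND FUTURE WORK

For peak-limited memoryless non-coherent interference networks with one link per sender, we have found the low-SNR capacity region to first order, uniformly in the size and gains of the network. On-off signaling at full power attains it. For any links with SNR at most 1/2, exclusion schedules lose only a universal factor. In the plane, good schedules and decode-and-forward routes follow from one convex program.

The constants have not been optimized, and the threshold $\sigma_0$ given by the proof of Theorem 1 is very small. Our converses do not cover feedback, cooperative relaying or fading with memory. The exact first-order region with several links per sender also remains open.

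## APPENDIX

**Lemma 3:** *If all $\sigma_l\le1/2$, then (5) holds for every $y\in\mathcal C$ and $w\ge0$.*

*Proof:* We first bound the divergence between two mixtures. Let $p_x$ be the density of $\mathcal{CN}(0,1+x)$. For $x,x'\in[0,1/2]$, direct calculation gives

$$p_x\ge\tfrac23p_0,\qquad\int\frac{p_xp_{x'}}{p_0}=\frac1{1-xx'}.$$

Fix $\theta\le1/2$. For a law $\nu$ on $[0,1]$ with moments $m_j(\nu)$, put $P_\nu=\int p_{\theta e}\,d\nu(e)$. Bounding divergence by the $\chi^2$ distance and expanding the geometric series, we obtain

$$D(P_\nu\|P_{\nu'})\le\frac32\int\frac{(P_\nu-P_{\nu'})^2}{p_0}=\frac32\sum_{j\ge1}\theta^{2j}\big(m_j(\nu)-m_j(\nu')\big)^2. \tag{11}$$

Now put $\mu_l=w_l/\sigma_l^2$, and consider a code of length $T$. Fix a sender $u$, with energies $e_t$. Number its links $1,\dots,m$ so that $\mu_1\ge\dots\ge\mu_m$, and call their messages $M_1,\dots,M_m$.

Let $W$ be the messages of all other nodes. Given $W$, the rescaled output $Y_{k,t}$ of link $k$ has law $\mathcal{CN}(0,1+\theta_{k,t}e_t)$. Here $\theta_{k,t}=\sigma_k/(1+I_{k,t})\le1/2$, and $I_{k,t}$ is the interference from nodes other than $u$. An erasure is replaced by pure noise, with $\theta_{k,t}=0$.

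The error probability of a link depends only on its own output law, so we may couple the outputs as we wish. At each time, generate them in decreasing order of $\theta$, passing from $\theta$ to $\theta'\le\theta$ by

$$Y'=\sqrt{\theta'/\theta}\;Y+\sqrt{1-\theta'/\theta}\;Z',$$

with fresh noise $Z'\sim\mathcal{CN}(0,1)$ and the convention $0/0=0$.

Let $O_{k,t}=(Y_{1,t},\dots,Y_{k,t})$. Its component with parameter $\theta^*_{k,t}=\max_{i\le k}\theta_{i,t}$ is a sufficient statistic. Put

$$U_{k,t}=(M_1,\dots,M_k,\,O_{k,1},\dots,O_{k,t-1}),$$

with $U_{0,t}$ constant. Then $U_{k-1,t}$ is a function of $U_{k,t}$. Fano's inequality, independence of the messages and the chain rule give

$$TR_k-o(T)\le I(M_k;O_{k,1},\dots,O_{k,T}\mid M_1,\dots,M_{k-1},W)\le\sum_tI(U_{k,t};O_{k,t}\mid U_{k-1,t},W).$$

Fix $t$ and the value of $W$. The noise at time $t$ is independent of $(U_{k,t},e_t)$. So (11) applies to the conditional laws of $e_t$ given $U_{k,t}$ and given $U_{k-1,t}$, and yields

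$$I(U_{k,t};O_{k,t}\mid U_{k-1,t})\le\frac32(\theta^*_{k,t})^2\sum_{j\ge1}4^{1-j}\,\mathbb E\Big(\mathbb E[e_t^j\mid U_{k,t}]-\mathbb E[e_t^j\mid U_{k-1,t}]\Big)^2.$$

By the ordering of the weights,

$$\mu_k(\theta^*_{k,t})^2\le\Theta_t:=\max_i\mu_i\theta_{i,t}^2.$$

For each $j$, the differences above are martingale increments in $k$. Their mean squares add up to at most $\mathbb Ee_t^{2j}\le\mathbb Ee_t$. Hence

$$\sum_k\mu_k\,I(U_{k,t};O_{k,t}\mid U_{k-1,t})\le\tfrac32\cdot\tfrac43\,\Theta_t\,\mathbb Ee_t=2\Theta_t\,\mathbb Ee_t.$$

The quantity $\Theta_t$ is a function of $W$, which is independent of $e_t$. Averaging over $W$ and $t$ gives

$$\sum_k\mu_kR_k\le\frac2T\sum_t\mathbb E\Big[e_t\max_k\frac{w_k}{(1+I_{k,t})^2}\Big]+o(1).$$

Summing over the senders $u$, and bounding the average by the supremum over energy vectors, proves (5). □
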